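# Learning with Changing Features from Few Model Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately one can learn across unknown change times when only a limited number of models may be trained. The data are $m$ bounded independent responses at arbitrary covariates. The function class has pseudo-dimension $p$ and is accessed through least-squares fits. We prove that with $q$ fits, the minimax excess risk relative to the best predictor with $K$ change times is, up to logarithmic factors,

$$\frac{K^2}{q^2}+K\sqrt{\frac{p}{mq}}+\frac{Kp}{m}.$$

The first term disappears when the model is correctly specified. For one change time, the guarantee that Dhurandhar, Hanneke and Yang obtained with $\sqrt m$ fits therefore takes about $(m/p)^{1/4}$ fits in the agnostic case, and $O(\log^3 m)$ fits in the well-specified case. The fastest statistical rate takes about $m/p$ fits in both cases. Our method refits residuals whose signs have been flipped at random on blocks of time. It assumes nothing about the covariates or the spacing of the changes, and it does not need to know $K$.

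## 1 Introduction

When a production line acquires a new sensor, or an indicator changes its meaning, the model that explains the data changes at a time nobody has recorded. The usual way to find this time is to try a split, train a model on each side, and repeat. Training is the expensive step, so it is important to know how many models must be trained.

Dhurandhar, Hanneke and Yang [5] posed this problem for general function classes, with no assumption on the covariates or on the nature of the change. Their Search-and-Split method (SaS) tries all $m$ splits and has excess risk of order $\sqrt{p/m}$, up to logarithms. Their faster version (SaSF) keeps this guarantee with $\sqrt m$ splits. They left the computational cost of many change times for future work.

A grid may seem unavoidable here, since the best split can be invisible from every other split. We show that it can be avoided, and we determine by how much. For one change time, the number of fits needed to reach excess risk $\sqrt{p/m}$ is as follows. Every entry is tight up to logarithmic factors.

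| Learner | Well specified | Agnostic |
|---|---|---|
| Fits the observed responses on intervals | $(m/p)^{1/2}$ | $(m/p)^{1/2}$ |
| Arbitrary fits, outputs two models and a change time | polylog $m$ | $(m/p)^{1/2}$ |
| Arbitrary fits, outputs any predictor | polylog $m$ | $(m/p)^{1/4}$ |

The method rests on two observations. First, a few fits to sign-flipped residuals test all subintervals of a block at once. Second, a false alarm from this test supplies a direction in which the current predictor can be improved. If alarms are few, we can follow all of them. If they are many, the improvements pay for the changes we miss.

In Section 3, we state the minimax theorem, analyze the method, and show how to extract change times from its output. In Section 4, we prove the matching lower bound, for all adaptive randomized learners. The supplement (Section 6) treats the restricted learners in the table. It also shows that the quadratic number of fits made by dynamic programming is necessary for learners that output a segmentation with fewer than $2K-1$ change times.

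## 2 Related Work

Reducing the number of fits is an established goal in change point analysis. Optimistic search [11] uses logarithmically many evaluations by exploiting the shape of the gain curve in piecewise stationary models. Kaul et al. [9] avoid grid search in sparse linear regression, given a suitable initial split. Reliever [13] reuses $O(m)$ fits across all candidate segments, and fewer under a minimum spacing condition. The guarantees in these works require structure on the model and the covariates. The methods fit the observed responses on intervals, so in our setting they fall under the first row of the table.

Another closely related line is fast segmented regression. Acharya et al. [1] give a greedy method for linear classes, with a constant factor on the approximation error. We borrow their idea of keeping the highest-scoring intervals and charging the loss on the others to kept intervals that contain no change. Our bounds hold for arbitrary classes and have leading constant one.

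Several other ingredients have earlier sources. Lemma 2 is a two-fit variant of Audibert's star estimator [4] and of its offset inequality [12]. Penalized dyadic partitions go back to Donoho [6], and random signs over dyadic intervals are familiar from sketching [7]. Koepke and Bilenko [10] assess new features by their correlation with residuals. Wainwright [14] refits sign-flipped residuals to bound the risk of a black-box predictor.

Finally, lower bounds for classes seen only through an optimization oracle are known in online learning [3, 8]. We know of no earlier result that determines the tradeoff between fits and risk for change point problems over general classes.

## 3 Framework and Theoretical Analysis

Let $x_1,\dots,x_m$ be fixed points, and let $Y_1,\dots,Y_m\in[-1,1]$ be independent with means $\eta_t$. Let $\mathcal H$ be a class of $[-1,1]$-valued functions of pseudo-dimension at most $p$, where $1\le p\le m$. Other bounded ranges follow by rescaling. We identify a function with its vector of values at the $m$ points, and assume that these vectors form a closed set.

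For an interval $I$, write
$$\langle u,v\rangle_I=\sum_{t\in I}u_tv_t,\qquad \|u\|_I^2=\langle u,u\rangle_I,\qquad L_I(f)=\|Y-f\|_I^2.$$
The subscript is omitted for the whole time axis. Products of vectors are coordinatewise. The letters $c,C$ denote positive absolute constants.

The risk of a vector $f$ is $R^*(f)=\|f-\eta\|^2/m$. Let $\mathcal H^{(K)}$ be the set of vectors obtained by cutting time into at most $K+1$ intervals and using a member of $\mathcal H$ on each. Put
$$R_K^*=\min_{g\in\mathcal H^{(K)}}R^*(g).$$

A **fit** takes real weights $w_t$ and real targets $z_t$, and returns
$$\operatorname*{argmin}_{h\in\mathcal H}\ \sum_t w_t\,(h(x_t)-z_t)^2,$$
with ties broken by an arbitrary fixed rule. The learner knows the data and $p$, but sees $\mathcal H$ only through fits. Our lower bounds allow negative weights. Our method uses only weights equal to one on an interval and zero elsewhere.

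Let $\mathcal E$ be the infimum, over learners making at most $q$ fits, of the worst-case value of $\mathbb E R^*(\hat f)-R_K^*$ over instances with $R_K^*\le\beta$. Thus $\beta=0$ is the well-specified case, and $\beta=4$ imposes no restriction.

**Theorem 1.** *Let $K\ge1$, $\beta\ge0$, $4\log_2(2m)\le p\le m/(K+1)$ and $q\ge CK\ln^3m$. Define*
$$\Phi=\min\left\{\frac{K^2}{q^2},\ \frac{K\sqrt\beta}{q}\right\}+K\sqrt{\frac p{mq}}+\frac{Kp}{m}.$$
*Then $c\,\Phi/\ln^4m\le\mathcal E\le C\,\Phi\ln^8m$.*

We prove the upper bound in this section. We may assume $m=2^\ell$ with $\ell\ge1$, by appending dummy points at which the response and all functions are zero. We repeatedly combine the triangle inequality with
$$\frac{x^2}{a}+\frac{y^2}{b}\ge\frac{(x+y)^2}{a+b}\qquad(a,b>0).\tag{1}$$

Given a set $\mathcal F$ of vectors and a penalty $\pi$, let $f_1$ minimize $L+\pi$ over $\mathcal F$, and let $f_2$ minimize $L+\pi-\frac16\|\cdot-f_1\|^2$. We call $\bar f=(f_1+f_2)/2$ the **two-step average** of $\mathcal F$.

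**Lemma 2.** *For every $f\in\mathcal F$,*
$$L(\bar f)+\frac12\sum_{i=1}^2\Big(\pi(f_i)+\frac1{12}\|f_i-f\|^2\Big)\le L(f)+\pi(f).$$

*Proof.* Put $P=L+\pi$, $x=\|f-f_1\|$ and $y=\|f_1-f_2\|$. By the parallelogram law and the two minimizations,
$$L(\bar f)+\frac{\pi(f_1)+\pi(f_2)}2=\frac{P(f_1)+P(f_2)}2-\frac{y^2}4\le P(f_2)-\frac{y^2}4\le P(f)-\frac{x^2}6-\frac{y^2}{12}.$$
The claim follows because $\sum_i\|f_i-f\|^2\le3x^2+2y^2$. ∎

For $\mathcal F=\mathcal H$ and $\pi=0$, the two-step average on an interval costs two fits. The second has targets $(6Y-f_1)/5$.

A **block** at depth $d$ is a dyadic interval of length $m/2^d$. Fix a width $k\ge1$ and $\delta\in(0,1)$. Set $M=\lceil4\ln(4m/\delta)\rceil$ and $\lambda=C_0(p\ln m+\ln(1/\delta))$, where $C_0$ is a sufficiently large absolute constant.

> **Probe-and-Split (PaS).** To *visit* a block $I$:
>
> 1. Compute the two-step average $s_I$ of $\mathcal H$ on $I$, and put $r_I=Y-s_I$.
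> 2. For each length $1,2,4,\dots,|I|$, repeat the following $M$ times. Give each sub-block of that length an independent uniform sign, forming a vector $\sigma$. Fit the targets $s_I+m\sigma r_I$ on $I$ to obtain $h$, and record $u=\sigma(h-s_I)$.
> 3. Let $u_I$ maximize $\langle r_I,u\rangle_I$ among the recorded vectors and $0$. Define the score $S_I=\langle r_I,u_I\rangle_I$ and the local predictor $v_I=s_I+\frac{S_I}{8|I|}u_I$.
>
> Visit the root. For $d=0,\dots,\ell-1$, *split* the $k$ visited blocks at depth $d$ with the largest scores (all of them if there are fewer), and visit their halves. The other visited blocks at depth $d$ are *dropped*.
>
> Each partition $\mathcal P$ of time into visited blocks defines a vector equal to $v_I$ on each $I\in\mathcal P$, with penalty $\lambda|\mathcal P|$. Output the two-step average $\hat f$ of these vectors, clipped to $[-1,1]$.

Both minimizations in the last step are sums over blocks. Dynamic programming on the tree solves them without further fits.

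**Theorem 3.** *PaS makes $O(k\ell^2\ln(m/\delta))$ fits. With probability at least $1-\delta$, simultaneously for all $0\le K\le k/2$,*
$$R^*(\hat f)\le R_K^*+C\left(\min\left\{\frac{K^2\ell^2}{k^2},\ \frac{K\ell\sqrt{R_K^*}}k\right\}+K\ell\sqrt{\frac\lambda{mk}}+\frac{(K\ell+1)\lambda}m\right).$$

*Proof.* At most $2k\ell+1$ blocks are visited, and each takes at most $2+(\ell+1)M$ fits. For the analysis, draw the signs for all blocks in advance. Write $\xi=Y-\eta$, and fix a minimizer $g_K$ of $R^*$ over $\mathcal H^{(K)}$ for each $K\le m$. Larger values of $K$ give nothing new.

*The probes.* With probability at least $1-\delta/2$, every visited block $I$ satisfies
$$\langle r_I,h-s_I\rangle_J\le2\ell(S_I+2)\quad\text{for all }h\in\mathcal H\text{ and all intervals }J\subseteq I.\tag{2}$$

To see this, condition on $Y$, which determines $s_I$. Let $U$ be the maximum of $\langle r_I,h-s_I\rangle_D$ over $h\in\mathcal H$ and blocks $D\subseteq I$, and fix a maximizing pair. Consider a repetition at length $|D|$. With probability at least $1/4$, the sign of $D$ is positive and the other sub-blocks make a nonnegative total contribution. Then $\langle\sigma r_I,h-s_I\rangle_I\ge U$.

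The fit in that repetition maximizes
$$h'\mapsto\langle\sigma r_I,h'-s_I\rangle_I-\frac1{2m}\|h'-s_I\|_I^2,$$
and the subtracted term lies in $[0,2]$. Hence $S_I\ge U-2$. Every interval is a disjoint union of at most $2\ell$ blocks, which gives (2). The total failure probability is at most $2m(3/4)^M\le\delta/2$.

*The noise.* With probability at least $1-\delta/2$, for all $K$ and all visited $I$,
$$2\langle\xi,v_I-g_K\rangle_I\le\frac1{25}\|v_I-g_K\|_I^2+\lambda.\tag{3}$$

Here we condition on the signs. For a fixed vector $u$, Hoeffding's lemma and Markov's inequality give
$$\Pr\Big(2\langle\xi,u\rangle_I>\tfrac1{25}\|u\|_I^2+50x\Big)\le e^{-x}.$$
Since $0\le S_I\le4|I|$, each $v_I$ has the form $s+\gamma\sigma(h-s)$, where $s=(h'+h'')/2$, $h,h',h''\in\mathcal H$ and $\gamma\in[0,1]$.

On $m$ points, $\mathcal H$ has a sup-norm $1/m$-cover of size at most $(2em^2)^p$ [2, Theorem 12.2]. Round $h,h',h''$ to this cover and $\gamma$ to a multiple of $1/m$. This moves each coordinate by $O(1/m)$, and so changes both sides of (3) by $O(1)$. The logarithm of the number of rounded choices, including $K$, $I$ and $\sigma$, is $O(p\ln m+\ln(1/\delta))$. A union bound proves (3).

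*One block.* Assume (2) and (3), and fix $g=g_K$. Say that an interval contains a change of $g$ if it contains the points on both sides of that change. Let $K_I$ count the changes contained in $I$. We claim that
$$L_I(s_I)+\frac1{12}\|s_I-g\|_I^2\le L_I(g)+8K_I\ell(S_I+2).$$
If $K_I=0$, this follows from Lemma 2 and convexity. Otherwise, use the identity
$$L_I(s_I)+\|s_I-g\|_I^2=L_I(g)+2\langle r_I,g-s_I\rangle_I,$$
and apply (2) to each of the $K_I+1\le2K_I$ pieces of $g$.

Since $\|u_I\|_I^2\le4|I|$, expanding the definition of $v_I$ gives
$$L_I(v_I)+\|v_I-s_I\|_I^2\le L_I(s_I)-\frac{S_I^2}{8|I|}.$$
Combining this with the claim and (1), we obtain
$$L_I(v_I)+\frac1{13}\|v_I-g\|_I^2\le L_I(g)-\frac{S_I^2}{8|I|}+8K_I\ell(S_I+2).\tag{4}$$

For any vector $f$,
$$\|f-\eta\|_I^2-\|g-\eta\|_I^2=L_I(f)-L_I(g)+2\langle\xi,f-g\rangle_I.\tag{5}$$
Taking $f=v_I$ and using (3) and (4) shows that
$$S_I^2\le8|I|\big(\|g-\eta\|_I^2+\lambda\big)\quad\text{whenever }K_I=0.\tag{6}$$

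*Any partition.* Clipping cannot increase the risk, so we analyze the unclipped average $\hat f=(f_1+f_2)/2$. Let $\mathcal P$ be any partition into visited blocks. Sum (4) over $\mathcal P$, and apply Lemma 2 and (1). This gives
$$L(\hat f)-L(g)+\frac12\sum_{i=1}^2\Big(\pi(f_i)+\frac1{25}\|f_i-g\|^2\Big)\le\sum_{I\in\mathcal P}\Big(\lambda-\frac{S_I^2}{8|I|}+8K_I\ell(S_I+2)\Big).$$
Summing (3) over the partitions of $f_1$ and $f_2$ shows that the last term on the left is at least $2\langle\xi,\hat f-g\rangle$. By (5),
$$m\big(R^*(\hat f)-R_K^*\big)\le\sum_{I\in\mathcal P}\Big(\lambda-\frac{S_I^2}{8|I|}+8K_I\ell(S_I+2)\Big).\tag{7}$$

*Choosing the partition.* Let $\Delta$ be the largest score of a dropped block with $K_I\ge1$, or zero if there is none.

Suppose first that $\Delta^2\le32\lambda m/k$. Starting from the root, divide a block whenever PaS split it and $K_I\ge1$. The resulting partition has at most $K\ell+1$ blocks. Those with $K_I\ge1$ were dropped, so their scores are at most $\Delta$. Hence (7) is at most
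$$\lambda(K\ell+1)+16K\ell+8K\ell\sqrt{32\lambda m/k},$$
as required.

Now suppose that $\Delta^2>32\lambda m/k$, and let $d$ be a depth at which $\Delta$ is attained. A block was dropped there, so $2^d>k$, and $k$ other blocks at that depth have scores at least $\Delta$. At least $k-K\ge k/2$ of these contain no change. Call them *false alarms*.

Starting from the root, divide a block whenever PaS split it and either $K_I\ge1$ or its depth is less than $d$. This partition has at most $K\ell+2^d$ blocks and includes every false alarm. Its blocks with $K_I\ge1$ were again dropped. Hence (7) is at most
$$\lambda(K\ell+2^d)+8K\ell(\Delta+2)-\frac{2^dk\Delta^2}{16m}\ \le\ (\lambda+16)K\ell+8K\ell\Delta-\frac{k^2\Delta^2}{32m}.$$

We bound the last two terms in two ways. Maximizing over $\Delta$ gives $512K^2\ell^2m/k^2$. Alternatively, the false alarms are disjoint, so one of them has $\|g-\eta\|_I^2\le2mR_K^*/k$. Since $|I|\le m/k$, inequality (6) gives
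$$\Delta^2\le\frac{16m^2R_K^*}{k^2}+\frac{\Delta^2}4.$$
Therefore $8K\ell\Delta\le40K\ell m\sqrt{R_K^*}/k$. Dividing by $m$ completes the proof. ∎

Taking $\delta=1/m$ and $k=\lfloor cq/\ell^3\rfloor$ proves the upper bound of Theorem 1. The failure event adds at most $4/m$ to the expectation.

**Application to Recovering Change Times:** The output of PaS combines many fitted models. It can be converted to a segmentation at the price of a constant factor in risk.

**Corollary 4.** *For $K\ge1$, a further $O(K\ell^2)$ fits produce $\tilde g\in\mathcal H^{(2K-1)}$ with*
$$R^*(\tilde g)\le C\big(R^*(\hat f)+R_K^*+K/m\big).$$

*Proof.* Let the cost of an interval $J$ be $\min_h\|\hat f-h\|_J^2$. It is monotone under inclusion, and at most $4$ on a single point. For $\tau=4,8,16,\dots$, cut time from left to right into longest intervals of cost at most $\tau$, finding each by binary search. Abandon $\tau$ once more than $2K$ intervals are needed, and stop at the first success.

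Put $Z=\|\hat f-g_K\|^2$, and suppose $\tau\ge2Z/K$. Extend every interval except the last by one point to the right, so that its cost exceeds $\tau$. At most $K$ extended intervals contain a change of $g_K$. Each of the others has $\|\hat f-g_K\|_J^2>\tau$. They cover every point at most twice, so there are fewer than $K$ of them. Thus $\tau$ succeeds.

It follows that we stop with $\tau\le\max\{4,4Z/K\}$. The fitted functions then form a vector $\tilde g$ with $\|\hat f-\tilde g\|^2\le8K+8Z$. The triangle inequality finishes the proof. ∎

**Application to Added Features:** In [5], a class $\mathcal H_1$ on the old features is used before the change, and a class $\mathcal H_2$ on all features is used after it. Apply PaS to $\mathcal H_1\cup\mathcal H_2$. A fit for the union costs two fits. Covering numbers add, so Theorem 3 holds with $p=p_1+p_2$.

In the proof of Corollary 4, use $\mathcal H_1$ for the first interval and $\mathcal H_2$ for the remainder. This succeeds once $\tau$ is at least the squared distance from $\hat f$ to the best triple $(h_1^*,h_2^*,t^*)$. If that triple has zero risk, then $k=2$ and $O(\log^3m)$ fits give a triple $(\hat h_1,\hat h_2,\hat t)$ with risk $\tilde O(\sqrt{p/m})$.

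**Remarks on Running Time:** Blocks at the same depth are disjoint. The total number of points passed to the fits of PaS, and all its other work, are therefore $O(m\ell^2\ln(m/\delta))$ for every $k$. Using fewer fits does not come at the expense of near-linear total work.

## 4 Optimality of Probe-and-Split

We now prove the lower bound of Theorem 1. It needs only $q\ge K$.

*The parametric term.* Let the covariates cycle through $p$ values, and let $\mathcal H$ contain all $[-1,1]$-valued functions of those values. Cut time into $K+1$ intervals, each of length at least $p$. Give each pair of an interval and a covariate value an independent uniform mean in $[-1,1]$, with responses in $\{\pm1\}$.

A pair observed $n\ge1$ times contributes total Bayes squared error $4n/(6(n+2))\ge2/9$. Hence $\mathcal E\ge cKp/m$. If $q>c_1m/p$, for a small absolute constant $c_1$, then $\Phi=O(Kp/m)$ and we are done. So assume $q\le c_1m/p$. In particular, $m$ is larger than any given constant.

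*The construction.* We hide useful functions, called needles, among decoys that win almost every fit. Take $x_t=t$. Divide time into $K$ stretches of $N$ cells each, where
$$N=\lceil4q(2+\ln m)/K\rceil.$$
The cells $I_1,\dots,I_{KN}$ have length $n$, the largest power of two with $KNn\le m$. Leftover points are dummies, with response and function values zero.

Let $b$ be the largest power of two not exceeding $p/(4\log_2(2m))$. For small enough $c_1$, we have $b\le n$. Set
$$\theta=\min\Big\{\frac{\sqrt\beta}2,\frac{10^{-7}}{N\ln m}\Big\},\qquad\mu=\max\{\theta,\sqrt{b/n}\},\qquad\kappa=2\sqrt{\ln m},\qquad\alpha=\frac{\sqrt\mu}{32\kappa}.$$
Then $1/m\le\alpha\le1/32$.

Draw the $Y_t$ as independent uniform signs. Given $Y$, draw independent signs $\zeta_t$ and $\chi_t$ with means $\alpha Y_t$ and $\theta Y_t$. Define the following vectors.

- A *pattern* on cell $j$ vanishes outside $I_j$. On $I_j$ it either equals $\pm\chi$, or equals a signed row of the Sylvester–Hadamard matrix on each of $b$ equal parts of $I_j$. The indicator $1_{I_j}$ is a pattern.
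- A *bump* is zero, or the indicator of a run of consecutive cells, or $\frac12\varphi$ or $\alpha^2\varphi$ for a pattern $\varphi$.
- The *tail* $T_j$ is the indicator of all cells after $j$, for $1\le j\le KN$.
- A *decoy* is $u+T_j$, where $u$ is a bump supported in cells $1,\dots,j$.
- The *needle* of cell $j$ is $\nu_j=\alpha\zeta1_{I_j}+T_j$.

Independently in each stretch, plant nothing with probability $1/2$, and otherwise plant the needle of a uniformly chosen cell. The class $\mathcal H$ consists of all decoys and the planted needles. It has at most $(2m)^{b+3}$ members, so its pseudo-dimension is at most $p$. Ties are broken by a fixed order on the descriptions above, with decoys first.

Condition on $\chi$, the planted cells, and $\zeta$ on those cells. The responses are then independent, with
$$\eta_t=\frac{\alpha\zeta_t+\theta\chi_t}{1+\alpha\theta\zeta_t\chi_t}\ \text{ on planted cells},\qquad\eta_t=\theta\chi_t\ \text{ on other cells}.$$
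We have therefore defined a distribution over valid instances.

Let $g$ equal $\alpha\zeta$ on planted cells and zero elsewhere. Using each needle until the end of its cell, and finally the zero function, shows that $g\in\mathcal H^{(K)}$. Also $|g_t-\eta_t|\le2\theta$, so
$$R_K^*\le R^*(g)\le4\theta^2\le\beta.\tag{8}$$

*What one fit can reveal.* Every fit maximizes an objective of the form
$$\Psi(h)=\sum_t(a_th_t-w_th_t^2),$$
which is additive over disjoint supports. Let $A_j\ge0$ be the maximum of $\langle a,\varphi\rangle$ over patterns on cell $j$, and put
$$W_j=\sum_{t\in I_j}w_t,\qquad G_j=\frac{A_j}{16}-\alpha^2W_j.$$
Say that the fit **exposes** cell $j$ if $G_j+\Psi(T_j)$ exceeds $\Psi(h)$ for every decoy $h$.

**Lemma 5.** *A fit exposes at most $1+\ln m$ cells.*

*Proof.* If $j$ is exposed, then
$$G_j>\Psi(u)\quad\text{for every bump }u\text{ supported in cells }1,\dots,j.\tag{9}$$
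In particular $G_j>0$. Let $\varphi_j$ attain $A_j$. Taking $u=\varphi_j/2$ gives $(\frac14-\alpha^2)W_j>\frac7{16}A_j$, and so $W_j>\frac74A_j\ge0$. Consequently $G_j<A_j/16$ and
$$\Psi(1_{I_j})\le A_j-W_j<-12G_j.$$

Suppose $i<j$ are both exposed. Since $T_j$ is a decoy, $G_i>\Psi(T_j)-\Psi(T_i)$. The vector $T_i-T_j$ is $1_{I_j}$ plus the indicator of the cells strictly between $i$ and $j$. That indicator has value below $G_j$ by (9). Hence $G_i>11G_j$.

On the other hand, (9) also gives
$$G_j>\Psi(\alpha^2\varphi_i)=\alpha^2(A_i-\alpha^2W_i)\ge\alpha^2G_i.$$
Along the exposed cells, $G_j$ thus falls by a factor of more than $11$ at each step, and by less than $\alpha^{-2}\le m^2$ in total. Their number is at most $1+\log_{11}m^2\le1+\ln m$. ∎

In a run of the learner, call cell $j$ **touched** if some fit exposes it, or if some answer is a decoy built from the pattern $\pm\chi$ on it. Every run touches at most $q(2+\ln m)$ cells.

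*An untouched needle stays hidden.* Fix the learner's coins, a cell $j$, and a planting that leaves the stretch of $j$ empty. Compare three runs on the same $Y$:

- (a) the run with this class;
- (b) the run with the decoys built from $\pm\chi$ on cell $j$ removed;
- (c) the run with $\nu_j$ added to the class of (a).

Given $Y$, run (b) is independent of $\zeta$ and $\chi$ on $I_j$. By Hoeffding's inequality, except with probability $4qe^{-\kappa^2/2}\le4/m$, each of its fits satisfies
$$|\langle a,\zeta-\alpha Y\rangle_{I_j}|\le\kappa\|a\|_{I_j},\qquad|\langle a,\chi-\theta Y\rangle_{I_j}|\le\kappa\|a\|_{I_j}.\tag{10}$$

Suppose that (10) holds and that $j$ is untouched in (a). No removed decoy is then an answer in (a), so (a) and (b) coincide.

Consider one of their fits. On each of the $b$ parts $D$ of $I_j$, Parseval's identity gives a Hadamard row whose inner product with $a$ has magnitude at least $\|a\|_D$. Therefore
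$$A_j\ge\sum_D\|a\|_D\ge\max\Big\{\|a\|_{I_j},\ \sqrt{b/n}\,|\langle a,Y\rangle_{I_j}|\Big\}.$$
The second inequality in (10) gives $\theta|\langle a,Y\rangle_{I_j}|\le(1+\kappa)A_j$. Together these yield $|\langle a,Y\rangle_{I_j}|\le2\kappa A_j/\mu$. The first inequality in (10) now gives
$$\alpha\langle a,\zeta\rangle_{I_j}\le\Big(\frac{2\kappa\alpha^2}\mu+\alpha\kappa\Big)A_j\le\frac{A_j}{16}.$$
Thus $\Psi(\nu_j)\le G_j+\Psi(T_j)$. Since $j$ is not exposed, some decoy is at least as good as $\nu_j$. By induction over the fits, (c) also coincides with (a).

Given $Y$, both run (a) and the event that it leaves $j$ untouched are independent of $\zeta$ on $I_j$. Conditionally on them, its output satisfies $\hat f_t\zeta_t\le0$ with probability at least $(1-\alpha)/2\ge1/3$, for each $t\in I_j$. Each such point has $(\hat f_t-\alpha\zeta_t)^2\ge\alpha^2$. So in run (c),
$$\mathbb E\|\hat f-g\|_{I_j}^2\ge\alpha^2n\Big(\frac13\Pr[j\text{ is untouched in (a)}]-\frac4m\Big).\tag{11}$$

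*Averaging.* A stretch is empty with probability $1/2$. Conditioning on this at most doubles the expected number of its touched cells. Hence
$$\sum_j\Pr[j\text{ is touched}\mid\text{its stretch is empty}]\le2q(2+\ln m)\le KN/2.$$
Each cell is planted with probability $1/(2N)$. Averaging (11) over the coins and the other stretches, and summing over cells, gives
$$\mathbb E\|\hat f-g\|^2\ge\frac{\alpha^2n}{2N}\Big(\frac{KN}6-\frac{4KN}m\Big)\ge\frac{K\alpha^2n}{24}\ge\frac{m\alpha^2}{48N}.$$

Finally, $\|\hat f-\eta\|^2\ge\frac12\|\hat f-g\|^2-\|g-\eta\|^2$. With (8) and the choice of $\theta$, this implies
$$\mathbb E\big[R^*(\hat f)-R_K^*\big]\ge\frac{\alpha^2}{96N}-8\theta^2\ge\frac{10^{-6}\mu}{N\ln m}.$$
Since $N\asymp(q/K)\ln m$ and $b/n\asymp pq/m$, the right side is at least
$$c\max\left\{\min\Big\{\frac{K^2}{q^2\ln^4m},\frac{K\sqrt\beta}{q\ln^2m}\Big\},\ \frac K{\ln^2m}\sqrt{\frac p{mq}}\right\}.$$
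Together with the parametric term, this proves Theorem 1. ∎

## 5 Discussion

The agnostic tradeoff has three regimes. Up to about $K(m/Kp)^{1/3}$ fits, the obstacle is misspecification, and the excess risk falls like $q^{-2}$. Beyond that, the obstacle is noise in the probes, and it falls like $q^{-1/2}$. At about $m/p$ fits it reaches the statistical limit.

The lower bounds concern classes known only through their fitting routine. A method that exploits a particular class or stationary covariates may do better. It would be interesting to find the property of a class that governs its own tradeoff, and to close the logarithmic gaps.

## 6 Supplement: Results for Restricted Learners

PaS fits artificial targets and combines the fitted models. We show that both are needed. Leftover points are again dummies.

**Theorem A1.** *Let $K=1$ and $1\le q\le m/4$. A learner whose $q$ fits all use the observed responses on intervals has expected risk at least $c/q$ on some well-specified instance with $|\mathcal H|=2$.*

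*Proof.* Take $4q$ equal cells, and choose a cell $j$ uniformly. Let the $Y_t$ be independent and uniform on $\{\pm1/4\}$. Given $Y$, let the $\zeta_t$ be independent signs with means $2Y_t$. Put $\mathcal H=\{0,\nu\}$, where $\nu=\frac18\zeta1_{I_j}+T_j$, and break ties toward $0$. Given the class, $\eta=\frac18\zeta1_{I_j}$, which lies in $\mathcal H^{(1)}$.

Compared with $0$, the function $\nu$ gains at most $1/16$ per point of $I_j$, and loses at least $1/2$ per point of later cells. A fit can thus return $\nu$ only if the last cell its interval meets is $j$ or $j+1$.

The run in which all answers are $0$ does not depend on $j$ or $\zeta$, given $Y$. With probability at least $1/2$ over $j$, it is the actual run. Its expected squared error is at least $\operatorname{Var}(\zeta_t/8\mid Y)=3/256$ at each point of $I_j$. ∎

Call a learner **proper** if its output always consists of members of $\mathcal H$ on consecutive intervals.

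**Theorem A2.** *Consider proper learners making at most $q$ arbitrary fits. The following bounds on worst-case expected excess risk hold even with noiseless responses and pseudo-dimension at most $8K$.*

1. *If $K=1$, $q\le m/16$ and the output has at most one change time, the excess risk is at least $c/q$.*
2. *If $K\ge2$, $q\le cm^2/K^5$ and the output has at most $2K-2$ change times, the excess risk is at least $c/\sqrt{K^3q}$.*

*Proof.* Use $K$ stretches of $N$ cells. Each half of a cell has $n$ points of type P and $n$ points of type D. The responses at P-points are $1$ in the left half and $0$ in the right half. At D-points they are reversed. Color each group of $n$ points evenly with $b$ colors, where $n$ is the largest multiple of $b$ with $4KNn\le m$.

Let $P_j$ and $D_j$ be the indicators of the two types in cell $j$. A binary function $h$ gains $\sum_th_t(2Y_t-1)$ in squared error over the zero function. The running gain of $P_j$ rises to $n$ at the midpoint of cell $j$ and returns to zero. That of $D_j$ falls to $-n$ and returns to zero.

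Given a family of candidate needles, form a decoy from any $b$ distinct candidates by using one on each color. The $b$ cyclic assignments of these candidates to colors have the same average fit objective as the candidates themselves. Hence fewer than $b$ candidates can strictly beat all decoys in any fit. We break ties toward a base class that contains all decoys.

For part 1, take $b=2$ and $N=2q$, with candidates $P_j$. The base class consists of $0$ and the decoys. Plant one uniformly chosen candidate. With probability at least $1/2$, the run coincides with the run on the base class, so its output uses only base functions. These gain at most $n/2$ on a prefix and at most $0$ on a suffix. The planted needle, followed by $0$ from the midpoint of its cell, gains $n$.

For part 2, take $b=4K$ and $N=\lceil\sqrt{2qb}\,\rceil$, with candidates $D_i+P_j$. The base class consists of the decoys and all $P_j$ and $D_j$. Choose a uniform cell $j_r$ in each stretch $r$, independently, and plant $D_{j_r}+P_{j_{r+1}}$ for $r<K$. Using $P_{j_1}$, then these needles, then $D_{j_K}$, with changes at the cell midpoints, gains $2Kn$.

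Each candidate is planted with probability at most $N^{-2}$. So with probability at least $1-qb/N^2\ge1/2$, the output uses only base functions.

In a decoy, let $u$ be the largest number of colors sharing an index $i$, and let $v$ be the largest number sharing an index $j$. The pairs $(i,j)$ are distinct, so $u+v\le b+1$. The running gain lies in $[-nu/b,\,nv/b]$. Every base function therefore gains at most $(1+1/b)n$ on an interval, and $2K-1$ intervals gain at most $(2K-\frac12)n$.

In both parts the expected excess risk is at least $n/(4m)\ge1/(32KN)$. On the points of a given type and color, every function is zero or the indicator of one cell. Thus the pseudo-dimension is at most $2b$. ∎

**Remarks on Grid Search:** Rounding $K$ change times to a grid of $N$ cells increases the empirical risk by $O(K/N)$. Part 1 therefore shows that the grid search of SaSF has the optimal dependence on $q$ among proper learners. For fixed $K\ge2$, part 2 shows the same for dynamic programming over all $O(N^2)$ grid intervals.

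The limit $2K-2$ is sharp. Build a balanced binary tree on the grid. Fit all single cells, all prefixes and suffixes, and every interval joining the midpoint of a tree node to a grid point in that node. This takes $O(N\log N)$ fits, and every grid interval is a union of at most two fitted intervals. Only the $K-1$ interior segments need dividing. Dynamic programming with $2K-1$ change times thus has optimization error $O(K\log q/q)$, to which the statistical error of [5] is added.
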